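# Sharp Conditions for Consistent Model Selection Criteria under Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the generalized information criterion (GIC) with penalty $\lambda_n$ selects the true linear model among $p_n$ fixed covariates if the errors have only $2k$ moments. Kim, Kwon and Choi (2012) gave the sufficient condition $p_n/(\lambda_n\rho_n)^k\to0$, where $\rho_n$ is a sparse eigenvalue. It confines $p_n$ to polynomial growth. We replace it by $\min(n,p_n)\ell_n^{k-1}=O(\lambda_n^k)$, where $\ell_n=1+\log p_n/\log(n/\log p_n)$, and prove that this is also necessary for consistency over the same class of models. The new condition involves no eigenvalue and admits exponentially many covariates. For each error distribution with finite variance, we also find the minimal penalty, with its exact constant, when $p_n$ grows faster than polynomially. Finally, we show that no selection procedure improves the signal requirement of the GIC by more than a factor of order $\log n$.

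**Keywords:** model selection consistency, generalized information criterion, heavy tails, high dimension, minimal penalty

## 1. Introduction

When the covariates outnumber the observations, an information criterion must charge enough for each covariate to offset the best fit that irrelevant covariates achieve by chance. For Gaussian errors a charge of order $\log p_n$ is enough (Chen and Chen, 2008; Zhang and Shen, 2010). Kim et al. (2012) studied fixed designs and errors with $2k$ moments. Their main theorem states that, for sufficiently strong signals, the GIC with penalty $\lambda_n$ is consistent if

$$p_n/(\lambda_n\rho_n)^k\to0. \tag{1}$$

This condition suggests that finitely many moments can support only polynomially many covariates.

Later work has extended the theory in several directions. Fan and Tang (2013) and Kim and Jeon (2016) gave sufficient conditions for other loss functions, and Szulc (2014) treated sub-Gaussian errors. Shen et al. (2012) and Guo et al. (2020) replaced eigenvalue assumptions by separation conditions for light-tailed errors. Zhang et al. (2026) did so for sub-Weibull errors, which still have moments of all orders. Results for polynomial tails, such as those of Han and Wellner (2019) for the Lasso, restrict the individual entries of the design. Kim et al. (2012) bound only the column norms, and we know of no earlier improvement of (1) in that setting.

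In this paper we find the necessary and sufficient form of (1). It shows that the admissible dimension passes from sublinear to exponential as the squared signal passes $n^{1/k}$. We then go beyond moment classes and express the minimal penalty for a given error distribution through its distortion–rate function. The sufficient conditions hold for every design, with no bound on the size of the models searched. They also weaken the signal requirement of Zhang et al. (2026) for sub-Weibull errors.

The closest probabilistic results are the maximal inequalities of Basu and Kuchibhotla (2025) and Chang (2026), in which a similar truncation level and a similar ratio of logarithms occur. They assume moments of an envelope. Applied to single columns of bounded norm, they give the right order for polynomial $p_n\ge n$, but lose a factor of order $\ell_n$ when $\log p_n$ is a power of $n$. Our exact threshold adapts the two halves of the source coding theorem of Shannon (1959). The use of mutual information to control a selected statistic follows Russo and Zou (2020).

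Section 2 fixes the notation, and Section 3 states the main results with examples. Section 4 treats solution paths, unknown variance and arbitrary selection procedures. Section 5 lists what remains open. The proofs are in the appendices.

## 2. Generalized Information Criterion

We observe

$$Y_n=\mu_n+\boldsymbol\varepsilon,\qquad \mu_n=\mathbf X_n\beta^*,$$

where $\mathbf X_n$ is a deterministic $n\times p_n$ matrix with columns $X^j$. The coordinates of $\boldsymbol\varepsilon$ are independent copies of a variable $\varepsilon$ whose law does not depend on $n$. It has mean zero and variance $\sigma^2\in(0,\infty)$, which is taken as known until Section 4.2. Let $\pi_n^*=\{j:\beta_j^*\ne0\}$ and $q_n=|\pi_n^*|$.

For $\pi\subset\{1,\dots,p_n\}$, let $\mathbf X_\pi$ consist of the columns indexed by $\pi$. Let $\mathbf M_\pi$ be the orthogonal projection onto their span, and put $R_n(\pi)=\|(\mathbf I-\mathbf M_\pi)Y_n\|^2$. Given $s_n\ge q_n$, the $\mathrm{GIC}_{\lambda_n}$ selects

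$$\hat\pi_{\lambda_n}=\operatorname{argmin}_{|\pi|\le s_n}\ \{R_n(\pi)+\lambda_n\sigma^2|\pi|\}.$$

The unrestricted choice $s_n=p_n$ is allowed. We write $\hat\pi_{\lambda_n}=\pi_n^*$ when $\pi_n^*$ is the unique minimizer, and call the criterion consistent if this has probability tending to one. Throughout, $p_n\ge2$, $\log p_n=o(n)$ and $\lambda_n\to\infty$.

## 3. Consistency of GIC on High Dimensions

### 3.1 Regularity Conditions

Let $\rho_n$ be the smallest eigenvalue among the matrices $\mathbf X_{\pi\cup\pi_n^*}'\mathbf X_{\pi\cup\pi_n^*}/n$ with $|\pi|\le s_n$. The conditions of Kim et al. (2012) are as follows, with positive constants $M_1,\dots,M_4$ and exponents $0\le2c_1<c_2\le1$ and $0\le c_3<c_2$.

- A1: $\|X^j\|^2\le M_1n$ for all $j$.
- A2: The eigenvalues of $\mathbf X_{\pi_n^*}'\mathbf X_{\pi_n^*}/n$ are at least $M_2$.
- A3: $\rho_n\ge M_3n^{-c_1}$.
- A4: $\min_{j\in\pi_n^*}|\beta_j^*|\ge M_4n^{-(1-c_2)/2}$.
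- A5: $q_n=O(n^{c_3})$.

For given exponents, we call a sequence $(\mathbf X_n,\beta^*)$ *regular* if it satisfies A1–A5 for some $M_1,\dots,M_4$. We put $\kappa=c_2-c_1$.

**Remark 1** *Kim et al. (2012) define $\rho_n$ with $\pi$ in place of $\pi\cup\pi_n^*$, but their proof applies it to the union. This reading is needed, as two equal columns with $s_n=q_n=1$ show. Our regular counterexamples satisfy both versions.*

Our sufficient conditions use only a separation measure of the kind found in Shen et al. (2012), Guo et al. (2020) and Zhang et al. (2026). For $K>1$ let

$$\Delta_n(K)=\min\left\{\frac{\|(\mathbf I-\mathbf M_\pi)\mu_n\|^2}{|\pi_n^*\setminus\pi|}:\ \pi\not\supseteq\pi_n^*,\ |\pi|\le\min(s_n,Kq_n)\right\},$$

with $\min\emptyset=\infty$. The vector $(\mathbf I-\mathbf M_\pi)\mu_n$ is a combination of the columns in $\pi\cup\pi_n^*$ whose coefficients on $\pi_n^*\setminus\pi$ are the $\beta_j^*$. Hence A3 and A4 give

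$$\Delta_n(K)\ge n\rho_n\min_{j\in\pi_n^*}\beta_j^{*2}\ge M_3M_4^2n^\kappa. \tag{2}$$

### 3.2 The Main Theorem

For a real number $k\ge1$, define

$$r_n=\min(n,p_n),\qquad \ell_n=1+\frac{\log p_n}{\log(n/\log p_n)},\qquad \Lambda_n=r_n^{1/k}\ell_n^{1-1/k}.$$

**Theorem 2**

*(i) Suppose $\mathrm E|\varepsilon|^{2k}<\infty$ and $\Delta_n(2)\ge8\sigma^2\lambda_n$ for large $n$. If*

$$\Lambda_n=O(\lambda_n), \tag{3}$$

*then the $\mathrm{GIC}_{\lambda_n}$ is consistent. In particular, (3) and $\lambda_n=o(n^\kappa)$ give consistency for every regular sequence.*

*(ii) Suppose (3) fails and $2\le s_n=o(n/\log p_n)$. Then there are an error law with $\mathrm E|\varepsilon|^{2k}<\infty$ and a regular sequence for which $\liminf_n\Pr(\hat\pi_{\lambda_n}=\pi_n^*)=0$.*

The hypotheses of Kim et al. (2012) force $p_n=o(\lambda_n^k)$ and $\ell_n=O(1)$, so part (i) contains their main theorem. Informally, $p_n$ columns can list all sets of about $\ell_n$ rows out of $r_n$. One column can therefore fit the $\ell_n$ largest errors, and $\Lambda_n$ is the worst possible order of their sum of squares.

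The largest admissible dimension can now be identified.

**Corollary 3** *If $\Lambda_n=O(n^\kappa)$, $\mathrm E|\varepsilon|^{2k}<\infty$ and A3 and A4 hold, then the GIC with $\lambda_n=M_3M_4^2n^\kappa/(8\sigma^2)$ is consistent.*

*If $\Lambda_n/n^\kappa$ is unbounded, there are an error law with $\mathrm E|\varepsilon|^{2k}<\infty$ and a regular sequence with $s_n=2$ for which no penalty, even a data-dependent one, is consistent.*

For $k>1$ the condition $\Lambda_n=O(n^\kappa)$ reads as follows. The first and last rows also hold for $k=1$.

| Signal exponent | Admissible dimensions |
|---|---|
| $\kappa<1/k$ | $p_n=O(n^{k\kappa})$ |
| $\kappa=1/k$ | $\log p_n=O(\log n)$ |
| $1/k<\kappa<1$ | $\log p_n=O(n^{(k\kappa-1)/(k-1)}\log n)$ |
| $\kappa=1$ | every $p_n$ with $\log p_n=o(n)$ |

By comparison, when $\rho_n\asymp n^{-c_1}$, the theorem of Kim et al. (2012) requires $p_n=o(n^{k(c_2-2c_1)})$ in all four cases.

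Theorem 2 concerns a class of error laws. We next give the threshold for a single law. Let

$$b_n=\inf\{b\ge0:\Pr(|\varepsilon|>b)\le1/n\},\qquad \bar\varepsilon=\max\{-b_n,\min(\varepsilon,b_n)\}.$$

Writing $I$ for mutual information in nats, define

$$G_n(t)=\sup\{\operatorname{Var}\mathrm E(\bar\varepsilon\mid U):\ I(\bar\varepsilon;U)\le t\},\qquad \lambda_n^*=\frac n{\sigma^2}\,G_n\!\left(\frac{\log p_n}{n}\right).$$

The supremum is over finitely valued variables $U$ jointly distributed with $\bar\varepsilon$. Thus $\operatorname{Var}(\bar\varepsilon)-G_n$ is the distortion–rate function of $\bar\varepsilon$ under squared loss. We also use the condition

$$n\Pr(\varepsilon^2>\delta\lambda_n)\to0\quad\text{for every }\delta>0, \tag{4}$$

which says that the largest squared error is negligible compared with the penalty.

**Theorem 4** *Let $\varepsilon$ have any law with mean zero and finite positive variance, and let $p_n\to\infty$. In (ii) and (iii), let $2\le s_n=o(n/\log p_n)$.*

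*(i) Suppose (4) holds. If, for some $K>1$, we have $\limsup\lambda_n^*/\lambda_n<1-1/K$ and $\Delta_n(K)\ge4K\sigma^2\lambda_n$ for large $n$, then the $\mathrm{GIC}_{\lambda_n}$ is consistent.*

*(ii) If (4) holds and $\limsup\lambda_n^*/\lambda_n>1$, then $\liminf_n\Pr(\hat\pi_{\lambda_n}=\pi_n^*)=0$ for some regular sequence.*

*(iii) If (4) fails and $\log p_n/\log n\to\infty$, then the $\mathrm{GIC}_{\lambda_n}$ is inconsistent for some regular sequence.*

For superpolynomial $p_n$ and $\lambda_n=o(n^\kappa)$, this decides consistency over regular sequences for every error law, except on the boundary $\limsup\lambda_n^*/\lambda_n=1$. Three examples follow.

**Example 1 (finitely many moments)** If $1/k\le\gamma<\kappa$, the single penalty $\lambda_n=n^\gamma$ is consistent for regular sequences with $p_n$ of any polynomial order. Condition (1) requires $p_n=o(n^{k\gamma})$. With four moments, $c_1=0.1$ and $c_2=0.85$, the admissible dimension rises from $p_n=o(n^{1.3})$ to $\log p_n=O(\sqrt n\log n)$.

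**Example 2 (sub-Weibull errors)** Suppose $\mathrm E\exp(|\varepsilon/c|^\theta)\le2$ with $0<\theta<2$, and $p_n\to\infty$. There is a constant $C$, depending on $c,\theta,\sigma$, such that the GIC is consistent whenever

$$C\log p_n\,(\log r_n)^{2/\theta-1}\le\lambda_n\le\Delta_n(2)/(8\sigma^2).$$

The all-subset result of Zhang et al. (2026, Section 2.2) requires the omission of one true covariate to cost at least a multiple of $\log p_n\,(q_n\log p_n)^{2/\theta-1}$. Here $q_n\log p_n$ is replaced by $\log\min(n,p_n)$.

**Example 3 (polynomial tails)** Suppose $\Pr(|\varepsilon|>x)\sim C_0x^{-\nu}$ with $\nu>2$, and $\log p_n/\log n\to\infty$. Then

$$\sigma^2\lambda_n^*\sim\frac{\nu}{\nu-2}\,(C_0n)^{2/\nu}\,\ell_n^{1-2/\nu}. \tag{5}$$

Since $\ell_n\to\infty$, condition (4) holds for all penalties of at least this order. For the $t$-distribution with three degrees of freedom, used in the simulations of Kim et al. (2012), the threshold is approximately $1.69\,n^{2/3}\ell_n^{1/3}$. Their theorem covers this distribution only when $p_n=o(n)$.

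## 4. Remarks

### 4.1 Construction of Sub-Models

Our positive results show that $\pi_n^*$ beats all competitors simultaneously. As in Kim et al. (2012), they therefore apply to any data-dependent list of models, such as a solution path, that contains $\pi_n^*$ with probability tending to one. Whether a given path has this property is a separate question.

### 4.2 Estimation of the Variance

Suppose $c\le\hat\sigma^2/\sigma^2\le C$ with probability tending to one, where $c>0$. The criterion is affine in the penalty, so a unique minimizer at both $c\lambda_n$ and $C\lambda_n$ is the unique minimizer in between. Theorem 2(i) thus holds with $\hat\sigma^2$ in the criterion if $\Delta_n(2)\ge8C\sigma^2\lambda_n$.

Kim et al. (2012, Section 6) asked about the logarithmic criterion, which needs no variance estimate. Szulc (2014) treated such criteria for sub-Gaussian errors. The next theorem covers finitely many moments.

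**Theorem 5** *Suppose $\mathrm E|\varepsilon|^{2k}<\infty$ and (3) holds. If $s_n\lambda_n\le n$ and $\Delta_n(2)\ge24\sigma^2\lambda_n$, then the minimizer of $n\log R_n(\pi)+\lambda_n|\pi|$ over $|\pi|\le s_n$ is consistent.*

### 4.3 Other Selection Procedures

A suitably tuned GIC succeeds when the separation is of order $\Lambda_n$. One might hope that a robust loss needs much less. In the worst case it does not.

**Theorem 6** *Let $d_n\to\infty$, and suppose $\Lambda_n/\{d_n\min(\ell_n,\log n)\}$ is unbounded. There are an error law with $\mathrm E|\varepsilon|^{2k}<\infty$, designs with $\|X^j\|^2=n$, and numbers $\beta_n$ such that the following holds along a subsequence, with $s_n=q_n=1$. Each model $\mu_n=\beta_nX^j$ has $n\rho_n\beta_n^2\ge d_n$, and every selection procedure $\tilde\pi$ satisfies*

$$\min_j\ \Pr\nolimits_{\mu_n=\beta_nX^j}(\tilde\pi=\{j\})\to0.$$

*The procedure may know the error law and $\beta_n$.*

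The signal requirement of the GIC is therefore of optimal order for polynomial $p_n$, and within a factor of order $\log n$ of optimal in general.

## 5. Concluding Remarks

Our thresholds are worst cases over designs. The lower bounds use columns concentrated on few observations, as indicators of rare features are. Particular designs can admit much smaller penalties.

Two questions remain open. We have not closed the logarithmic gap in Theorem 6 for superpolynomial $p_n$. Also, Theorem 4 does not give the exact threshold when $p_n$ is polynomial and (4) fails.

## Appendix A. Proof of Theorem 2

In the appendices we drop the index $n$ where convenient, and inequalities are asserted for large $n$.

For $1\le m\le p$, let $\mathcal P_m$ consist of the projections $\mathbf M_{\pi\cup\pi^*}-\mathbf M_{\pi^*}$ and $\mathbf M_{\pi\cup\pi^*}-\mathbf M_\pi$, over all $\pi$ with $|\pi\triangle\pi^*|=m$. There are at most $2p^m$ of them, each of rank at most $m$. Define the seminorm

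$$N(z)=\max_m\max_{P\in\mathcal P_m}\|Pz\|/\sqrt m.$$

If $\mathbf H$ is the projection onto the column space of $\mathbf X$, then $N(z)\le\|\mathbf Hz\|\le\|z\|$ and $\operatorname{tr}\mathbf H\le r$.

**Lemma 7** *Let $K>1$ and $L=\sigma^2\lambda$. If $N(\boldsymbol\varepsilon)^2\le(1-1/K)L$ and $\Delta(K)\ge4KL$, then $\hat\pi_\lambda=\pi^*$.*

**Proof.** Take $\pi\ne\pi^*$ with $|\pi|\le s$. Put $m_+=|\pi\setminus\pi^*|$ and $m_-=|\pi^*\setminus\pi|$, and let

$$P_1=\mathbf M_{\pi\cup\pi^*}-\mathbf M_{\pi^*},\qquad P_2=\mathbf M_{\pi\cup\pi^*}-\mathbf M_\pi.$$

Then $P_1$ is zero or belongs to $\mathcal P_{m_+}$, and $P_2\in\mathcal P_{m_++m_-}$. The criterion at $\pi$ minus the criterion at $\pi^*$ equals

$$\|P_2Y\|^2-\|P_1\boldsymbol\varepsilon\|^2+L(m_+-m_-)\ \ge\ \|P_2Y\|^2+L(m_+/K-m_-).$$

This is positive if $m_+>Km_-$. Otherwise $m_-\ge1$ and $|\pi|\le q+(K-1)m_-\le Kq$. In that case

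$$\|P_2\mu\|^2=\|(\mathbf I-\mathbf M_\pi)\mu\|^2\ge4KLm_-,\qquad \|P_2\boldsymbol\varepsilon\|^2\le(K+1)(1-1/K)Lm_-<KLm_-.$$

Hence $\|P_2Y\|^2>KLm_-$, and the difference is again positive. ∎

**Lemma 8** *Let $u,v>0$ and $\eta=\varepsilon1(|\varepsilon|\le u)$, and suppose $\mathrm Ee^{\eta^2/v}\le2$. This always holds for $v=u^2/\log(1+u^2/\sigma^2)$. Then*

$$\mathrm Ee^{t(\eta-\mathrm E\eta)}\le e^{2vt^2}\quad\text{for all real }t. \tag{6}$$

*Moreover, with probability at least $1-2/(p-1)$,*

$$N(\boldsymbol\varepsilon)\le\{32v\log(5p^2)\}^{1/2}+Z,\qquad\text{where}\quad \mathrm EZ^2\le r\,\mathrm E[\varepsilon^2;|\varepsilon|>u].$$

**Proof.** For the stated choice of $v$, convexity gives $e^{y/v}\le1+y/\sigma^2$ on $[0,u^2]$, so $\mathrm Ee^{\eta^2/v}\le2$.

The hypothesis implies $\mathrm E\eta^{2j}\le j!\,v^j$. With an independent copy $\eta'$, Jensen's inequality and $(2j)!\ge2^j(j!)^2$ give

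$$\mathrm Ee^{t(\eta-\mathrm E\eta)}\le\mathrm Ee^{t(\eta-\eta')}\le\sum_{j\ge0}\frac{(4vt^2)^jj!}{(2j)!}\le e^{2vt^2}.$$

Let $\boldsymbol\zeta$ have coordinates $\eta_i-\mathrm E\eta$. By (6), $\Pr(\langle a,\boldsymbol\zeta\rangle>x)\le e^{-x^2/(8v)}$ for unit vectors $a$ and $x>0$. The unit sphere in the range of $P\in\mathcal P_m$ has a $1/2$-net of at most $5^m$ points. The norm $\|P\boldsymbol\zeta\|$ is at most twice the maximum of $\langle a,\boldsymbol\zeta\rangle$ over this net. Therefore

$$\Pr\{N(\boldsymbol\zeta)^2>32v\log(5p^2)\}\le\sum_{m\ge1}2(5p)^m(5p^2)^{-m}=\frac2{p-1}.$$

Take $Z=\|\mathbf H(\boldsymbol\varepsilon-\boldsymbol\zeta)\|$. The coordinates of $\boldsymbol\varepsilon-\boldsymbol\zeta$ are independent and centered, with variance at most $\mathrm E[\varepsilon^2;|\varepsilon|>u]$. This gives the bound on $\mathrm EZ^2$. ∎

Put $h=r/\ell$, so that $\Lambda=\ell h^{1/k}$. If $p\to\infty$, then

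$$h\to\infty,\qquad \tfrac12\log p\le\ell\log h\le3\log p. \tag{7}$$

Indeed, if $p\le n$, then $1\le\ell\le3$ and $p/3\le h\le p$. If $p>n$, let $x=n/\log p\to\infty$. Then $\log p/\log x\le\ell\le2\log p/\log x$, so $h\asymp x\log x$ and $\log h\sim\log x$.

**Proof of Theorem 2(i).** By Lemma 7 with $K=2$, it is enough to show $N(\boldsymbol\varepsilon)^2=o_p(\lambda)$. Passing to subsequences, we may assume that $p$ is bounded or that $p\to\infty$. In the first case $\mathrm EN(\boldsymbol\varepsilon)^2\le p\sigma^2=o(\lambda)$.

In the second case, fix $\delta>0$ and apply Lemma 8 with $u=\delta h^{1/(2k)}$ and

$$v=u^2/\log(1+u^2/\sigma^2)\sim k\delta^2h^{1/k}/\log h.$$

By (7), $32v\log(5p^2)\le130k\delta^2\Lambda$. Since $u\to\infty$,

$$\mathrm EZ^2\le ru^{2-2k}\,\mathrm E[|\varepsilon|^{2k};|\varepsilon|>u]=\delta^{2-2k}\Lambda\cdot o(1).$$

As $\delta$ is arbitrary, $N(\boldsymbol\varepsilon)^2=o_p(\Lambda)=o_p(\lambda)$. The last assertion of (i) follows from (2). ∎

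For the converse, we first embed an arbitrary list of directions in a regular design. We use the following fact (Baraniuk et al., 2008, Lemma 5.1 and Theorem 5.2, for random signs).

**(R)** If $s\log p=o(d)$, then for large $d$ there are $p$ unit vectors in $\mathbb R^d$ such that the Gram matrix of any $s$ or fewer of them has all eigenvalues at least $1/2$.

**Lemma 9** *Fix $\delta\in(0,1)$. Let $n'=\lfloor(1-\delta)n\rfloor$ and $2\le s=o(n/\log p)$. Let $a_2,\dots,a_p\in\mathbb R^{n'}$ have norm at most one, with repetitions allowed, and put $W=\max_j\sum_{i\le n'}a_{ji}\varepsilon_i$. There is a regular sequence with $\pi^*=\{1\}$ such that*

$$\max_{j\ge2}\{R(\{1\})-R(\{1,j\})\}^{1/2}\ge\frac{W-O_p(1)}{\sqrt{1+\delta^2}}.$$

**Proof.** Take $g_j\in\mathbb R^{n-n'-1}$ from (R), and let $u_j=(a_j,\delta g_j,0)\in\mathbb R^n$. Let $e_n$ be the last coordinate vector. Set $X^1=\sqrt n\,e_n$, $X^j=\sqrt n\,u_j$ for $j\ge2$, and $\beta_1^*=1$. Then $\|X^j\|^2\le2n$ and $\rho_n\ge\delta^2/2$, so A1–A5 hold.

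The first index $\hat j$ attaining $W$ depends only on the first $n'$ errors. Given these, the inner product of $g_{\hat j}$ with the next $n-n'-1$ errors has mean zero and variance $\sigma^2$. Hence

$$\langle u_{\hat j},\boldsymbol\varepsilon\rangle=W+O_p(1). \tag{8}$$

The claim follows because $R(\{1\})-R(\{1,j\})=\langle u_j,\boldsymbol\varepsilon\rangle^2/\|u_j\|^2$. ∎

**Lemma 10** *Let $d_n\to\infty$ with $\Lambda_n/d_n$ unbounded. There are a symmetric law with $0<\mathrm E|\varepsilon|^{2k}<\infty$, a subsequence, and along it integers $m,J$ and positive numbers $\omega,\tau$, with the following properties.*

*(a) $1\le m\le\ell$, $mJ\le n/4$ and $J^m\le p/4$.*

*(b) $J$, $\omega$, $\tau$ and $m\tau^2/d_n$ tend to infinity.*

*(c) With $\alpha=\omega/J$, we have $\Pr(\varepsilon\ge\tau)\ge\alpha/4$, and $\Pr(\varepsilon+\tau\in B)\le\alpha^{-1}\Pr(\varepsilon\in B)$ for all Borel sets $B$.*

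**Proof.** Pass to a subsequence on which $\Lambda/d_n\to\infty$. There $p\to\infty$. Let $J=\lfloor h/4\rfloor$ and $m=\max(1,\lfloor\ell/3\rfloor)$. Then $\ell/6\le m\le\ell$, $mJ\le r/4$ and $mJ^{1/k}\asymp\Lambda$. If $m=1$, then $J^m\le p/4$. Otherwise $J^m\le h^{\ell/3}/4\le p/4$ by (7). This proves (a).

Put $\tau=J^{1/(2k)}/\omega$, and let $\omega\to\infty$ so slowly that (b) holds. Then $\alpha\to0$. Let the $\eta_n$ be independent and integer valued, with $\Pr(\eta_n=j)$ proportional to $\alpha_n^{|j|}$ for $j\in\mathbb Z$. Then

$$\mathrm E|\tau_n\eta_n|^{2k}=O(\alpha\tau^{2k})=O(\omega^{1-2k})\to0.$$

Thin the subsequence until the $L^{2k}$ norms of the $\tau_n\eta_n$ are summable, and let $\varepsilon=\sum_n\tau_n\eta_n$, summed over it.

We have $\Pr(\eta_n\ge1)=\alpha/(1+\alpha)\ge\alpha/2$ and $\Pr(\eta_n+1=j)\le\alpha^{-1}\Pr(\eta_n=j)$. Since $\varepsilon-\tau_n\eta_n$ is symmetric and independent of $\eta_n$, both parts of (c) follow. ∎

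**Proof of Theorem 2(ii).** Apply Lemma 10 with $d_n=\lambda_n$, and work along its subsequence. Divide the first $mJ$ rows into $m$ blocks of length $J$. For a word $w\in\{1,\dots,J\}^m$, let $a_w$ equal $m^{-1/2}$ at position $w_t$ of block $t$, for each $t$, and zero elsewhere.

There are at most $p-1$ words, so we can use these vectors in Lemma 9 with $\delta=1/2$. Then $W=m^{-1/2}\sum_{t\le m}Z_t$, where $Z_t$ is the largest error in block $t$. By (c),

$$\mathrm E(\tau-Z_t)^+\le\tau e^{-\omega/4}+\mathrm E|\varepsilon|=o(\tau).$$

Markov's inequality gives $W\ge\sqrt m\,\tau(1-o_p(1))$, and so

$$W/\sqrt{d_n}\to\infty\quad\text{in probability}. \tag{9}$$

By Lemma 9, some $\{1,j\}$ has a smaller criterion than $\{1\}$ with probability tending to one. ∎

## Appendix B. Proof of Corollary 3

The first assertion follows from Theorem 2(i) and (2).

For the second, repeat the preceding construction with $d_n=n^\kappa$ and $s=2$. Keep $X^1$ and the vectors $u_j$, but set

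$$X^j=\sqrt n\,(e_n+n^{-c_1/2}u_j)\quad(j\ge2),\qquad \beta_1^*=n^{-(1-c_2)/2}.$$

Then $\|X^j\|^2\le3n$. For $\gamma$ supported on $\{1,j,j'\}$,

$$\|\mathbf X\gamma\|^2/n\ge(\gamma_1+\gamma_j+\gamma_{j'})^2+n^{-c_1}(\gamma_j^2+\gamma_{j'}^2)/8\ge n^{-c_1}\|\gamma\|^2/32.$$

The sequence is therefore regular. Since $Y-\beta_1^*X^j=\boldsymbol\varepsilon-n^{\kappa/2}u_j$ and $R(\{1\})=\|\boldsymbol\varepsilon\|^2-\varepsilon_n^2$,

$$R(\{j\})-R(\{1\})\le\varepsilon_n^2+2n^\kappa-2n^{\kappa/2}\langle u_j,\boldsymbol\varepsilon\rangle.$$

By (8) and (9), this is negative at $j=\hat j$ with probability tending to one along the subsequence. The two models have the same size, so no penalty selects $\{1\}$ on this event. ∎

## Appendix C. Proof of Theorem 4

Let $\xi_i=\bar\varepsilon_i-\mathrm E\bar\varepsilon$ and $t=(\log p)/n$. Condition (4) implies $b_n^2=o(\lambda)$ and $\max_i\varepsilon_i^2=o_p(\lambda)$. The expected number of $i$ with $\varepsilon_i\ne\bar\varepsilon_i$ is at most one. Also $|\mathrm E\bar\varepsilon|\le\mathrm E[|\varepsilon|;|\varepsilon|>b_n]\le\sigma/\sqrt n$. Hence, under (4),

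$$b_n^2=o(\lambda),\qquad \|\boldsymbol\varepsilon-\boldsymbol\xi\|^2=o_p(\lambda). \tag{10}$$

The $\xi_i$ are independent and lie in an interval of length $2b_n$. For convex 1-Lipschitz $f$ and $x>0$, Theorems 3.17 and 6.10 of Boucheron et al. (2013) give

$$\operatorname{Var}f(\boldsymbol\xi)\le4b_n^2,\qquad \Pr\{f(\boldsymbol\xi)>\mathrm Ef(\boldsymbol\xi)+x\}\le e^{-x^2/(8b_n^2)}. \tag{11}$$

**Lemma 11** *If $\mathcal A$ is a set of at most $p^c$ unit vectors in $\mathbb R^n$, with $c\ge1$, then $\mathrm E\max_{a\in\mathcal A}\langle a,\boldsymbol\xi\rangle\le\sigma\sqrt{c\lambda^*}$.*

**Proof.** Let $U$ be the maximizing vector. By the Cauchy–Schwarz inequality,

$$\mathrm E\langle U,\boldsymbol\xi\rangle=\mathrm E\langle U,\mathrm E(\boldsymbol\xi\mid U)\rangle\le\Big\{\sum_i\operatorname{Var}\mathrm E(\xi_i\mid U)\Big\}^{1/2}.$$

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $\boldsymbol\xi$. Independence of the coordinates gives

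$$I(\xi_T;(U,T))=\frac1n\sum_iI(\xi_i;U)\le\frac1nI(\boldsymbol\xi;U)\le ct.$$

Therefore $\sum_i\operatorname{Var}\mathrm E(\xi_i\mid U)=n\operatorname{Var}\mathrm E(\xi_T\mid U,T)\le nG_n(ct)$.

Finally, $G_n(ct)\le cG_n(t)$. To see this, take any variable admissible at level $ct$ and replace it, independently with probability $1-1/c$, by a new symbol. This divides both the mutual information and the variance of the conditional mean by $c$. ∎

**Proof of (i).** Fix $\delta\in(0,1)$ and let $S_m=\max_{P\in\mathcal P_m}\|P\boldsymbol\xi\|$. Take $\delta$-nets of the unit spheres in the ranges of these projections. Once $p^\delta\ge6/\delta$, their union has at most $2(3p/\delta)^m\le p^{(1+\delta)m}$ points for every $m$. Lemma 11 gives

$$\mathrm ES_m\le(1-\delta)^{-1}\sigma\sqrt{(1+\delta)m\lambda^*}.$$

By (10) and (11), the probability that $S_m>\mathrm ES_m+\delta\sigma\sqrt{m\lambda}$ for some $m$ is at most

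$$\sum_{m\ge1}\exp\{-m\delta^2\sigma^2\lambda/(8b_n^2)\}\to0.$$

Using (10) again, with probability tending to one,

$$N(\boldsymbol\varepsilon)\le\frac{\sqrt{1+\delta}}{1-\delta}\,\sigma\sqrt{\lambda^*}+2\delta\sigma\sqrt\lambda.$$

For small $\delta$ the square of the right side is below $(1-1/K)\sigma^2\lambda$, and Lemma 7 applies. ∎

**Proof of (ii).** Work along a subsequence on which $\lambda\le(1-c)\lambda^*$ for some $c\in(0,1)$. Choose $\delta>0$ with $(1-2\delta)/(1+\delta^2)>1-c$. Write $G=G_n(t)$, so that $nG=\sigma^2\lambda^*\to\infty$ and $b_n^2=o(nG)$.

Choose an admissible $U$ for which $V=\mathrm E(\xi\mid U)$ satisfies $\mathrm EV^2\sim G$. Then $\mathrm E\xi V=\mathrm EV^2$ and $I(\xi;V)\le t$, and both $|\xi|$ and $|V|$ are at most $2b_n$.

Let $(\boldsymbol\xi',\mathbf V)$ consist of $n'=\lfloor(1-\delta)n\rfloor$ independent copies of $(\xi,V)$. Both $\langle\boldsymbol\xi',\mathbf V\rangle$ and $\|\mathbf V\|^2$ have mean asymptotic to $(1-\delta)nG$ and variance at most $4b_n^2nG=o((nG)^2)$. With $w_0=\{(1-2\delta)nG\}^{1/2}$, it follows that

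$$\Pr\{\langle\boldsymbol\xi',\mathbf V\rangle>w_0\|\mathbf V\|\}\to1. \tag{12}$$

Define the information density

$$\imath(x,z)=\log\frac{\Pr(\mathbf V=z\mid\boldsymbol\xi'=x)}{\Pr(\mathbf V=z)}.$$

Evaluated at $(\boldsymbol\xi',\mathbf V)$, it satisfies $\mathrm E\imath\le n't\le(1-\delta)\log p$ and $\mathrm E\imath^-\le\mathrm Ee^{-\imath}\le1$. Markov's inequality for $\imath^+$ gives

$$\Pr\{\imath>(1-\delta/2)\log p\}\le\frac{(1-\delta)\log p+1}{(1-\delta/2)\log p}\le1-\delta/2. \tag{13}$$

Let $B_x$ be the set of $z$ with $\langle x,z\rangle>w_0\|z\|$ and $\imath(x,z)\le(1-\delta/2)\log p$. Put $\phi(x)=\Pr(\mathbf V\in B_x\mid\boldsymbol\xi'=x)$. By (12) and (13), $\mathrm E\phi(\boldsymbol\xi')\ge\delta/3$. By the definition of $\imath$, we have $\Pr(\mathbf V\in B_x)\ge p^{-1+\delta/2}\phi(x)$.

Now draw $p-1$ independent copies of $\mathbf V$, independently of the errors. At least one lies in $B_x$ with probability at least

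$$1-\exp\{-(p-1)p^{-1+\delta/2}\phi(x)\}\ge1-e^{-\phi(x)}\ge\phi(x)/2.$$

Average over $x$, fix a favorable realization of the copies, and normalize the nonzero ones. This gives deterministic vectors $a_2,\dots,a_p$ such that $\bar W=\max_j\langle a_j,\boldsymbol\xi'\rangle$ exceeds $w_0$ with probability at least $\delta/6$.

The variance bound in (11) then gives $\mathrm E\bar W\ge w_0-O(b_n)$, and hence $\bar W\ge w_0-O_p(b_n)$. By (10), $W\ge w_0(1-o_p(1))$. Lemma 9 yields

$$\max_j\{R(\{1\})-R(\{1,j\})\}\ge\frac{1-2\delta}{1+\delta^2}\,\sigma^2\lambda^*(1-o_p(1)).$$

This exceeds $\sigma^2\lambda$ with probability tending to one. ∎

**Proof of (iii).** Along a subsequence, $n\Pr(\varepsilon^2>\delta_0\lambda)\ge c$ for some $\delta_0,c>0$. Fix an integer $m\ge2\sigma^2/\delta_0$. In Lemma 9 take $\delta=1/2$, and let the $a_j$ list all vectors with exactly $m$ nonzero entries, each equal to $\pm m^{-1/2}$. There are at most $(2n)^m\le p-1$ of them.

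The number of $i\le n'$ with $\varepsilon_i^2>\delta_0\lambda$ stochastically dominates a binomial variable with parameters $n'$ and $c/n$. It is therefore at least $m$ with probability bounded away from zero. On that event $W\ge\sigma\sqrt{2\lambda}$. Since $2/(1+\delta^2)>1$, Lemma 9 gives inconsistency. ∎

## Appendix D. Proofs for Examples 2 and 3

**Example 2.** In Lemma 8 take $u=c(2\log h)^{1/\theta}$ and $v=c^\theta u^{2-\theta}$, so that $\eta^2/v\le|\varepsilon/c|^\theta$. Since $\Pr(|\varepsilon|>u)\le2h^{-2}$ and $\mathrm E\varepsilon^4<\infty$, the Cauchy–Schwarz inequality and (7) give $\mathrm EZ^2=O(\ell)=o(\log p)$. As $h\le r$, Lemma 7 with $K=2$ proves the claim. ∎

**Example 3.** Define $G$ as $G_n$, with $\varepsilon$ in place of $\bar\varepsilon$. A variable admissible for $\varepsilon$ is admissible for $\bar\varepsilon$. Conversely, a variable generated from $\bar\varepsilon$ has the same mutual information with both. The triangle inequality in $L^2$ thus gives

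$$n\big(\sqrt{G(t)}-\sqrt{G_n(t)}\big)^2\le n\mathrm E(\varepsilon-\bar\varepsilon)^2=O(n^{2/\nu}),$$

which is negligible in (5). Put

$$a=\frac t{\log(1/t)},\qquad u=(C_0/a)^{1/\nu},\qquad \Phi=\frac\nu{\nu-2}\,au^2.$$

At $t=(\log p)/n$ we have $na=\ell-1$, so it suffices to show $G(t)\sim\Phi$ as $t\to0$. Note that $a\log(1/a)\sim t$. For fixed $c>0$,

$$\Pr(|\varepsilon|>cu)\sim c^{-\nu}a,\qquad \mathrm E[\varepsilon^2;|\varepsilon|>cu]\sim c^{2-\nu}\Phi.$$

Fix a small $\delta>0$.

*Lower bound.* If $(1+\delta)u<|\varepsilon|\le u/\delta$, let $U$ be $\varepsilon$ rounded toward zero to a multiple of $\delta u$. Otherwise let $U=0$. Then $U$ takes a bounded number of values, and its entropy is at most $\{(1+\delta)^{-\nu}+o(1)\}a\log(1/a)\le t$. Hence

$$G(t)\ge\sigma^2-\mathrm E(\varepsilon-U)^2\ge(1-\delta^2)\{(1+\delta)^{2-\nu}-\delta^{\nu-2}-o(1)\}\Phi.$$

*Upper bound.* Let $I(\varepsilon;U)\le t$ and $B=\{|\varepsilon|>\delta u\}$. Write $\varepsilon=\eta+\zeta$ with $\zeta=\varepsilon1_B$. Apply the inequality $\mathrm E_Qf\le\mathrm{KL}(Q\|P)+\log\mathrm E_Pe^f$ to multiples of $\eta-\mathrm E\eta$, with $P$ the law of $\varepsilon$ and $Q$ its conditional law given $U$. By (6), $(\mathrm E_Q\eta-\mathrm E\eta)^2\le8v\,\mathrm{KL}(Q\|P)$, where $v=\delta^2u^2/\log(1+\delta^2u^2/\sigma^2)$. Averaging gives

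$$\operatorname{Var}\mathrm E(\eta\mid U)\le8vt\le(4\nu+o(1))\delta^2\Phi.$$

Let $\psi=\Pr(B\mid U)$ and $B'=B\cap\{\psi>\delta^\nu\}$. The relative entropy between Bernoulli laws with means $\psi$ and $\Pr(B)$ is nonnegative and at least $\psi\log\{\psi/(e\Pr(B))\}$. Its mean is at most $t$. Therefore

$$\Pr(B')=\mathrm E[\psi;\psi>\delta^\nu]\le\frac t{\log\{\delta^\nu/(e\Pr(B))\}}=(1+o(1))a.$$

By the conditional Cauchy–Schwarz inequality,

$$\mathrm E\{\mathrm E(\zeta\mid U)^2\}\le\mathrm E\psi\zeta^2\le\delta^\nu\mathrm E\zeta^2+u^2\Pr(B')+\mathrm E(\varepsilon^2-u^2)^+\le(1+\delta^2+o(1))\Phi.$$

These bounds are uniform in $U$, so $\sqrt{G(t)/\Phi}\le2\sqrt\nu\,\delta+\sqrt{1+\delta^2}+o(1)$. Letting $\delta\to0$ in both bounds proves (5). ∎

## Appendix E. Proof of Theorem 5

Since $q\le n/\lambda=o(n)$, we have $R(\pi^*)/n\to\sigma^2$ in probability. For $\pi\ne\pi^*$ with $|\pi|\le s$, put $x=\lambda(q-|\pi|)/n\in[-1,1]$. We need to show $R(\pi)-R(\pi^*)>R(\pi^*)(e^x-1)$.

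Apply Theorem 2(i) with the penalties $3\lambda$ and $\lambda/3$. With probability tending to one, all such $\pi$ satisfy

$$R(\pi)-R(\pi^*)>n\sigma^2\max(3x,x/3).$$

We have $e^x-1\le2x$ on $[0,1]$ and $e^x-1\le x/2$ on $[-1,0]$. The required inequality thus holds as soon as $2/3\le R(\pi^*)/(n\sigma^2)\le3/2$. ∎

## Appendix F. Proof of Theorem 6

Apply Lemma 10 with $d_n\min(\ell_n,\log n)$ in place of $d_n$. Define the vectors $a_w\in\mathbb R^n$ as in the proof of Theorem 2(ii), and let $D=\lceil m/\log J\rceil$.

Following Gilbert (1952), take a maximal set $\mathcal C$ of words with pairwise Hamming distances at least $D$. A ball of radius $D-1$ contains at most $2^mJ^{D-1}\le(2e)^m$ words, so $|\mathcal C|\ge\{J/(2e)\}^m$.

Use $\sqrt n\,a_w$, $w\in\mathcal C$, as columns. For the remaining columns use $\sqrt n$ times vectors from (R) with $s=2$, supported on the last $\lfloor n/2\rfloor$ rows. Distinct words of $\mathcal C$ have $0\le\langle a_w,a_{w'}\rangle\le1-D/m$. Hence

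$$\rho_n\ge\frac D{2m}\ge\frac1{2\min(\ell,\log n)}.$$

With $\beta_n=\tau\sqrt{m/n}$, part (b) of Lemma 10 gives $n\rho_n\beta_n^2\ge d_n$.

The law $\Pr_w$ of $Y$ in model $w$ is the law $\Pr_0$ of pure noise with $m$ coordinates shifted by $\tau$. By part (c), $\Pr_w\le\alpha^{-m}\Pr_0$ as measures. The events $\{\tilde\pi=\{w\}\}$ are disjoint, so

$$\min_{w\in\mathcal C}\Pr\nolimits_w(\tilde\pi=\{w\})\le\frac{\alpha^{-m}}{|\mathcal C|}\le\Big(\frac{2e}\omega\Big)^m\to0.\qquad∎$$
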